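# A Short Proof of Convergence for Deep Epsilon Greedy Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that learns from its own actions needs an error guarantee that is easy to check. Rawson and Balan gave a regret bound and a convergence statement for Deep Epsilon Greedy, which acts on the predictions of neural networks. We prove their theorem, under their regression hypothesis, from one pointwise inequality and one product formula. The constant in the estimation term is four times smaller, the failure probability is smaller, and almost sure convergence follows by monotonicity. The same argument handles polynomially decaying exploration. Two examples show why the hypotheses must be stated with care.

## 1. Introduction and Related Work

A learning policy must balance trying new actions against using those that look best. Epsilon Greedy does this by acting at random with a small probability (Sutton & Barto, 1998). Auer et al. (2002) analyze the method when there is no state, and Yang & Zhu (2002) prove consistency with random states. Rawson & Balan (2021) treat neural network predictors. Their Theorem 3.2 is our subject, and theirs is the only proof of it that we know.

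That proof follows Auer et al. It splits the regret by action and splits each wrong comparison at a midpoint into two tail events. It bounds each tail by a second moment and then exchanges the order of integration. A separate variance computation and Bernstein's inequality control the number of exploration steps.

We need none of these steps, because we never estimate the probability of a wrong action. At every state, the loss of the greedy action is at most $2/\delta$ times the total squared prediction error, where $\delta$ is the optimality gap. An exploration count $T$ is controlled by $\mathbb E\,2^{-T}$, which is an explicit product.

Both devices are classical. The first is the plug-in comparison from classification (Devroye et al., 1996, Theorem 2.2; Audibert & Tsybakov, 2007, Section 5). Its closest earlier form is the $L_p$ bound for greedy policies of Hu et al. (2021), taken with $p=2$ and a hard gap. Foster & Rakhlin (2023) also reduce Epsilon Greedy regret to squared error, using an online regression oracle. The second device is the method of Chernoff (1952) with a fixed base. Our contribution is to show that these two devices give the whole theorem, and we prove both in the form needed.

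## 2. Algorithm

There are $K$ actions. The vectors $(X_t,Y_t^1,\dots,Y_t^K)$ of state and rewards are bounded and i.i.d., and $X_t$ has law $P$. Fix exploration probabilities $\epsilon_t$.

**Algorithm 1 (Deep Epsilon Greedy).** For $t=1,2,\dots$:

1. Observe $X_t$. Let the greedy action $g_t$ be any maximizer of $\Phi_{i,t}(X_t)$ over $i$, where $\Phi_{i,t}$ is the current network for action $i$.
2. Draw $Z_t\in\{0,1,\dots,K\}$, independently of the past and of all states and rewards, with $\mathbb P(Z_t=i)=\epsilon_t/K$ for each $i\ge1$.
3. Play $I_t=g_t$ if $Z_t=0$, and play $I_t=Z_t$ otherwise. Observe $Y_t^{I_t}$.
4. Train each $\Phi_{i,t+1}$ on the pairs $(X_l,Y_l^i)$ with $l\le t$ and $I_l=i$.

## 3. Results

Let $\mu_i(x)=\mathbb E[Y_t^i\mid X_t=x]$ and $\Delta_i(x)=\max_j\mu_j(x)-\mu_i(x)$. Let $T_i(t)$ count the steps $l<t$ with $I_l=i$, and let $T_i^R(t)$ count those with $Z_l=i$. Set $N_t=\min_iT_i^R(t)$.

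Let $H_t=(Z_l,I_l)_{l<t}$ record the policy's earlier choices. The expected regret at step $t$ is

$$r_t=\mathbb E[\Delta_{I_t}(X_t)\mid H_t].$$

As in Rawson and Balan's proof, the training data are averaged out, and probabilities about $r_t$ concern the earlier choices. Write $\varphi(n)=\sqrt{\ln(n)/n}$, which decreases to $0$ on $[e,\infty)$.

**Assumption 3.1.** There are constants $C_i$ and $n_i$ such that, whenever $T_i(t)\ge n_i$,

$$m_{i,t}:=\mathbb E\Big[\int(\Phi_{i,t}-\mu_i)^2\,dP\;\Big|\;H_t\Big]\le C_i\,\varphi(T_i(t)).\tag{1}$$

This is the hypothesis through which Rawson and Balan define $C_i$ and $n_i$, in the form in which their proof applies it. They take the rate from Györfi et al. (2002, Theorem 16.3), which concerns independent samples. Greedy play does not produce independent samples, so in their argument and in ours, (1) is an assumption on the networks as trained. Example 4.1 shows that it cannot be replaced by the same bound for independent samples. Corollary 3.5 shows that it can be when only exploration steps are used for training.

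Set $C=\max_iC_i$ and $n_0=\max\{e,n_1,\dots,n_K\}$. Since $T_i(t)\ge N_t$, (1) implies

$$m_{i,t}\le C\varphi(N_t)\quad\text{whenever }N_t\ge n_0.\tag{2}$$

We use nothing else about the networks.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, that every state has a suboptimal action, and that $\Delta_i(x)\ge\delta>0$ whenever $i$ is suboptimal at $x$. Let $\epsilon_t=1/t$. Then $r_t\to0$ almost surely. Moreover, for every $t>\exp(2Kn_0)$, with probability at least $1-K\exp\big(-\frac{(1-\ln2)\ln t}{2K}\big)$,*

$$\frac{\delta}{tK}\le r_t\le\frac{\max_i\mathbb E\Delta_i(X_t)}{t}+K^{3/2}\,\frac{2\sqrt2\,C}{\delta}\sqrt{\frac{\ln\ln t-\ln(2K)}{\ln t}}.\tag{3}$$

The original theorem has the same range of $t$. It has $8\sqrt2$ in place of $2\sqrt2$, and $3/28\approx0.107$ in place of $(1-\ln2)/2\approx0.153$. It therefore follows from Theorem 3.2.

**Theorem 3.3.** *Keep these hypotheses, but let $\epsilon_t=t^{-p}$ with $0<p<1$. If $t^{1-p}\ge\max\{11,\,2(1-p)Kn_0\}$, then with probability at least $1-K\exp\big(-\frac{3t^{1-p}}{28(1-p)K}\big)$,*

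$$\frac{\delta}{Kt^p}\le r_t\le\frac{\max_i\mathbb E\Delta_i(X_t)}{t^p}+K^{3/2}\,\frac{2\sqrt{2(1-p)}\,C}{\delta}\sqrt{\frac{\ln(t^{1-p})-\ln(2(1-p)K)}{t^{1-p}}}.$$

The appendix gives the substitution that proves this. It is Rawson and Balan's companion Theorem 3.3, with a smaller constant and the added condition $t^{1-p}\ge11$. Example 4.2 shows that their statement is false without some added condition.

**Lemma 3.4.** *For every real $n$,*

$$\mathbb P(N_t<n)\le K\,2^n\exp\Big(-\frac1{2K}\sum_{l<t}\epsilon_l\Big).$$

*Proof of Lemma 3.4.* If $N_t<n$, then $\sum_i2^{\,n-T_i^R(t)}\ge1$. The $Z_l$ are independent, so

$$\mathbb P(N_t<n)\le\sum_{i=1}^K\mathbb E\,2^{\,n-T_i^R(t)}=K\,2^n\prod_{l<t}\Big(1-\frac{\epsilon_l}{2K}\Big).$$

Now use $1-u\le e^{-u}$. ∎

*Proof of Theorem 3.2.* Write $g=g_t$, let $*$ be an optimal action at $X_t$, and put $\xi_i=\Phi_{i,t}(X_t)-\mu_i(X_t)$. If $g$ is suboptimal, then $g\ne *$, and $\Phi_{g,t}(X_t)\ge\Phi_{*,t}(X_t)$ gives $\delta\le\Delta_g(X_t)\le\xi_g-\xi_*$. If $g$ is optimal, then $\Delta_g(X_t)=0$. In both cases,

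$$\delta\,\Delta_g(X_t)\le(\xi_g-\xi_*)^2\le2\sum_{i=1}^K\xi_i^2.\tag{4}$$

Since $X_t$ and $Z_t$ are independent of each other and of the past, we have $\mathbb E[\xi_i^2\mid H_t]=m_{i,t}$ and

$$r_t=\frac{\epsilon_t}{K}\sum_{i=1}^K\mathbb E\Delta_i(X_t)+(1-\epsilon_t)\,\mathbb E[\Delta_g(X_t)\mid H_t].$$

The sum is at least $\delta$, because every state has a suboptimal action. By (2) and (4), whenever $N_t\ge n_0$,

$$\frac{\delta\epsilon_t}{K}\le r_t\le\epsilon_t\max_i\mathbb E\Delta_i(X_t)+\frac{2KC}{\delta}\,\varphi(N_t).\tag{5}$$

As $\sum_{l<t}1/l\ge\ln t$, Lemma 3.4 gives

$$\mathbb P(N_t<n)\le K\,2^n\,t^{-1/(2K)}.\tag{6}$$

Take $n=\ln t/(2K)$, which exceeds $n_0$. The right side of (6) is then the stated failure probability. Outside that event $\varphi(N_t)\le\varphi(n)$, and (5) gives (3).

Finally, fix $n$ and let $t\to\infty$ in (6). This shows that $\sup_tN_t\ge n$ almost surely, for every $n$. Since $N_t$ is nondecreasing, $N_t\to\infty$ almost surely, and (5) gives $r_t\to0$ almost surely. ∎

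One may also train on exploration steps alone, as in Epoch-Greedy (Langford & Zhang, 2007).

**Corollary 3.5.** *Suppose predictor $i$, a network or otherwise, is fitted only to the steps with $Z_l=i$. Suppose its fitting rule has expected squared $L^2(P)$ error at most $C_i\varphi(n)$ on $n\ge n_i$ i.i.d. samples. Then Theorems 3.2 and 3.3 hold with $H_t=(Z_l)_{l<t}$ and without Assumption 3.1.*

*Proof.* Given $(Z_l)_{l<t}$, the training set for action $i$ consists of $T_i^R(t)$ i.i.d. copies of $(X_1,Y_1^i)$. Hence (2) holds, and the proofs apply unchanged. ∎

**Remark 3.6.** Up to a logarithm, the upper bound in Theorem 3.3 has order $t^{-\min\{p,(1-p)/2\}}$. It decays fastest at $p=1/3$, which recovers Rawson and Balan's cubic root schedule.

## 4. Examples

The proofs above do not depend on this section.

**Example 4.1 (a guarantee for independent samples is not enough).** Dependence in bandit data is a known obstacle; see Arya & Sriperumbudur (2023). Here it prevents convergence.

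Let $K=2$, let $P$ be uniform on $[-1,1]$, and let the rewards be the constants $Y^1=1$ and $Y^2=1/2$. Network 2 is always the constant $1/2$. Network 1 is fitted as follows to $n$ samples, of which $b$ have a positive state.

- If $(b+1)^2>n$, it is the constant $1$.
- Otherwise it is *bad*: it equals $1$ on $[-1,0]$ and at the sample points, and $0$ elsewhere.

Both outputs have zero training error. The bad one is a threshold network with at most $2b+1\le2\sqrt n$ neurons, since $\mathbf 1\{x=a\}=\mathbf 1\{x\ge a\}+\mathbf 1\{x\le a\}-1$. On i.i.d. samples $b$ is binomial and $\mathbb E\frac1{b+1}\le\frac2{n+1}$. So for $n\ge3$ the expected squared error is

$$\tfrac12\,\mathbb P(b+1\le\sqrt n)\le\frac{\sqrt n}{n+1}\le\varphi(n).$$

Now run Algorithm 1 with $\epsilon_t=1/t$. Put

$$a_t=\#\{l\le t:X_l\le0,\ Z_l\ne2\},\qquad b_t=\#\{l\le t:X_l>0,\ Z_l=1\}.$$

Let $E$ be the event that $(b_t+1)^2\le a_t$ for all $t\ge1$. The states are almost surely distinct, so a bad network 1 wins the greedy comparison exactly at nonpositive states. On $E$ we have $Z_1=1$ and $X_1\le0$. By induction, on $E$ network 1 has $a_t$ nonpositive and $b_t$ positive samples after every step $t$, and so it stays bad forever.

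It remains to see that $\mathbb P(E)>0$. Since $\sum_l\epsilon_l/\sqrt l<\infty$, Kronecker's lemma shows that almost surely there are $o(\sqrt t)$ exploration steps up to time $t$. Thus $b_t=o(\sqrt t)$ and $a_t/t\to1/2$ almost surely. For some $L$, therefore, the inequality defining $E$ holds for all $t>L$ with positive probability. So does the weaker inequality

$$(b_t-b_L+1)^2\le L+a_t-a_L.$$

This last event involves only steps after $L$. It is independent of the event that $X_l\le0$ and $Z_l=1$ for all $l\le L$, which also has positive probability. Together the two events imply $E$.

It follows that $\mathbb E\,r_t\ge(1-1/t)\,\mathbb P(E)/4$. Since $r_t$ is bounded, it does not tend to $0$ even in probability. Thus exact least squares training and the rate $\varphi(n)$ on independent samples do not imply the theorem. The example makes no claim about the particular weight-constrained estimator of Györfi et al.

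**Example 4.2 (small times in Theorem 3.3).** Take one state and two actions with constant rewards $1$ and $2$. Each predictor is $0$ before training and the sample mean afterwards. Then Assumption 3.1 holds with $C_i=n_i=1$, and $\delta=1$. With probability $1/2$ the first step plays action 1, and then $r_2=1-2^{-p-1}$.

Let $p\uparrow1$. This value of $r_2$ tends to $3/4$. The original time threshold $(4e(1-p))^{1/(1-p)}$ tends to $0$, so it allows $t=2$. At $t=2$, the original upper bound tends to $1/2$ and its claimed probability tends to $1$. The original statement therefore fails for $p$ near $1$.

The cause is the estimate $\sum_{l<t}l^{-p}\ge t^{1-p}/(1-p)$ in the original appendix, where the numerator should be $t^{1-p}-1$. The main theorem, with $\epsilon_t=1/t$, is not affected.

## 5. Summary

The Deep Epsilon Greedy convergence theorem follows from the pointwise inequality (4) and the product formula in Lemma 3.4. These give better constants and almost sure convergence, and they apply to any exploration schedule. The networks enter only through (2). That bound follows from the original hypothesis, or from an ordinary i.i.d. guarantee when training uses exploration steps alone.

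## Appendix

*Proof of Theorem 3.3.* The derivation of (5) did not use the value of $\epsilon_t$. Take $n=t^{1-p}/(2(1-p)K)$, so that $n\ge n_0$. Since $t^{1-p}\ge11$,

$$\frac1{2K}\sum_{l<t}l^{-p}\ge\frac1{2K}\int_1^tu^{-p}\,du=\frac{t^{1-p}-1}{2(1-p)K}\ge\frac{10}{11}\,n.$$

Because $10/11-\ln2>3/14$, Lemma 3.4 gives $\mathbb P(N_t<n)\le Ke^{-3n/14}$, which is the stated failure probability. Outside that event, replace $\varphi(N_t)$ by $\varphi(n)$ in (5). ∎
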